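# A Paradox of Flexible Work Hours in the Bottleneck Model and Its Exact Worst Case

Claude

*Autonomous unpublished manuscript*

*Keywords:* bottleneck model, corridor network, staggered work hours, flextime, telecommuting, Braess's paradox

**Abstract.** Sakai, Akamatsu and Satsukawa showed that, without telecommuting, offering all workers a second work start time raises utility and lowers the total commuting cost in a corridor of bottlenecks. We determine how far this result extends when groups of workers have different menus of start times. We keep their identical preferences, piecewise linear schedule delay cost, land market and conditions on capacities. Enlarging the menus is harmless if all workers initially share one menu. Otherwise it can be very harmful, although demand is fixed. In every corridor satisfying the conditions, we construct menus for which at most one extra start time per worker benefits nobody, harms all but a small share of workers, and multiplies the total commuting cost by an arbitrarily large factor. If the initial menus contain $K$ start times in all, no enlargement multiplies the cost by more than $(K+1)/2$. This constant is exact: it is approached at a single bottleneck as lateness becomes costly relative to earliness. For a single bottleneck, we also show that a small relative buffer $\varepsilon$ between assigned shifts reduces the worst case to order $1/\varepsilon$, and that under telecommuting two extra start times can remove the entire surplus from office work without inducing any demand.

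## 1. Introduction

### 1.1 Background and Purpose

Staggered work hours (SWH) relieve congestion by spreading the times at which people must be at work. Employers can introduce them by assigning different start times or by letting each worker choose among several. The two forms usually coexist, so the available start times depend on the employer. A natural next step for a city in this position is to encourage employers to offer more choice.

Sakai et al. (2024a) analyzed SWH and telecommuting (TLC) in a corridor with residential location choice. Their Theorem 1 states that, without TLC, moving from one start time to two raises utility and lowers the total commuting cost. Their Theorem 4 states that, with TLC, the same change leaves utility unchanged and may raise the total cost, because remote workers return to the road. These results suggest that more choice never hurts workers and can raise the total cost only through induced demand.

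In their model, every worker chooses from the same set of start times. A footnote in their Section 2.1 observes that employers' requirements could be represented by restricting each worker's set, and leaves this aside for simplicity.

This study shows that such restrictions change both conclusions, and measures by how much. At a bottleneck in equilibrium, the queue shrinks only while the arriving workers are late. If those workers are offered a slightly later start time, the queue need not clear behind them. The next group inherits it and builds its own peak on top. A sequence of small peaks can thus merge into one large peak with no change in the number of commuters.

### 1.2 Related Literature and Contributions

The single bottleneck with dispersed preferred arrival times goes back to Vickrey (1969) and Hendrickson and Kocur (1981), and it is familiar from these models that queueing costs can far exceed schedule delay costs. Daganzo (1985) and Lindsey (2004) proved uniqueness results. Iryo and Yoshii (2007) and Akamatsu et al. (2021) characterized the equilibrium by a linear program that minimizes schedule delay. Our Lemma 3.1 applies this duality.

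For corridors, we use the formulation of Akamatsu et al. (2015) and the queue replacement principle (QRP) of Fu et al. (2022) and Sakai et al. (2024b). The closest model is that of Sakai et al. (2026), who extend the QRP to heterogeneous preferred arrival times with a land market. There, each worker has one preferred time and a planner optimizes the distribution of these times. Here, workers choose from menus, and we ask what happens when the menus grow. The decomposition in Proposition 3.1 is adapted from this line of work.

Henderson (1981), Mun and Yonekawa (2006) and Takayama (2015) weigh the congestion benefits of SWH against losses of productivity. He et al. (2022) show that shifting work hours relative to school hours can be harmful in a Y-shaped network. Paradoxes caused by added links or capacity are due to Braess (1968) and Arnott et al. (1993), and Macko et al. (2010) show that the former can be arbitrarily severe for flows over time. The paradox below needs no productivity effect and appears at a single bottleneck. No start time is moved or withdrawn. To our knowledge, neither this paradox nor its worst case has been established before.

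Under Assumption 2.1, our contributions are as follows.

- Without TLC, enlarging menus is harmless when the initial menu is common (Theorem 1). For suitable unequal menus, it can help nobody and raise the total cost by an unbounded factor, in every corridor (Theorem 2).
- Without TLC, the supremum of this factor over all instances with $K$ initial start times is exactly $(K+1)/2$ (Theorem 3).
- At a single bottleneck, the worst case for assigned shifts with a small relative buffer $\varepsilon$ is of order $1/\varepsilon$ (Theorem 4).
- At a single bottleneck with TLC, extra start times can reduce every worker's utility to that of remote work while the number of commuters stays the same (Theorem 5).

Section 2 states the model, Section 3 describes its equilibria, Section 4 presents the welfare results, and Section 5 concludes. The appendices contain the notation, the proofs and a numerical example.

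## 2. Model

We use the model of Sakai et al. (2024a), with the schedule delay cost of their welfare analysis, and add menus. All workers commute until TLC is introduced in Section 4.4.

### 2.1 Network and Workers

A corridor joins residential locations $i=1,\dots,I$ to a central business district (CBD), with location 1 the nearest. Location $i$ has $A_i>0$ units of land. The link leaving it has free-flow time $f_i\ge0$ and a point-queue bottleneck of capacity $\mu_i>0$. We write

$$\mu_{I+1}=0,\qquad \bar\mu_i=\mu_i-\mu_{i+1},\qquad L_i=A_i/\bar\mu_i .$$

The value of time is one. A worker with start time $s$ who reaches the CBD at time $t\in\mathbb R$ bears the schedule delay cost $c(t-s)$, where $c(T)=\max\{-\beta T,\gamma T\}$. Let $\delta=\beta\gamma/(\beta+\gamma)$, so that $\{c<y\}$ is an interval of length $y/\delta$ for $y>0$.

**Assumption 2.1.** We have $0<\beta<1$, $\gamma>0$, and $\gamma<\bar\mu_i/\mu_{i+1}$ for all $i<I$. Moreover, $L_1<\dots<L_I$.

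This assumption holds throughout. Its first part is the slope condition of Sakai et al. (2024a). Its second part excludes false bottlenecks, as they also do (see Fu et al., 2022). For $I=1$, it requires only $0<\beta<1$ and $\gamma>0$.

Each worker occupies one unit of land and earns the office wage $\theta^O$. The workers form finitely many groups $g$ of mass $Q_g>0$, with $\sum_gQ_g=\sum_iA_i$. Groups differ only in their *menus*. The menu $S_g$ is the finite, nonempty set of start times that a member of group $g$ may choose. The group's schedule delay cost is therefore

$$c_g(t)=\min_{s\in S_g}c(t-s).$$

**Definition 2.1 (Schedule and relaxation).** A *schedule* is a family of menus $S=(S_g)$. It has $K$ start times if $\bigcup_gS_g$ has $K$ elements. A schedule $S'$ is a *relaxation* of $S$ if $S_g\subseteq S'_g$ for all $g$.

Equilibrium quantities under $S'$ carry a prime.

### 2.2 Integrated Equilibrium

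All functions are indexed by the arrival time at the CBD. Let $q_{i,g}\ge0$ be the integrable arrival rate of group-$g$ workers living at $i$, and put $q_i=\sum_gq_{i,g}$ and $Y_i=\sum_{j\ge i}q_j$. The queueing delay $w_i\ge0$ at bottleneck $i$ is Lipschitz continuous with bounded support. We put $W_i=\sum_{j\le i}w_j$ and $W_0=0$, and impose the usual consistency condition $\dot W_i<1$.

Land rents satisfy $r_i\ge0$ and are normalized by $r_I=0$. Define $R_i=r_i-\sum_{j>i}f_j$, so that $R_I=0$. A group-$g$ worker who lives at $i$ and arrives at $t$ has utility

$$\theta^O-\sum_{j=1}^I f_j-\big(c_g(t)+W_i(t)+R_i\big).$$

**Definition 2.2 (Integrated equilibrium).** An equilibrium consists of flows, delays, rents and numbers $u_g$ such that, for all $i$ and $g$,

$$\sum_j\int q_{j,g}=Q_g,\qquad \int q_i=A_i, \tag{1}$$

$$Y_i\le\mu_i(1-\dot W_{i-1}),\quad\text{with equality where } w_i>0, \tag{2}$$

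$$c_g+W_i+R_i\ge u_g,\quad\text{with equality where } q_{i,g}>0. \tag{3}$$

These are the conservation, queueing and choice conditions. Statements involving flows or derivatives hold almost everywhere. The equilibrium utility of group $g$ is $\rho_g=\theta^O-\sum_jf_j-u_g$.

As in Sakai et al. (2024a), the total commuting cost excludes free-flow time. By (1) and (3), it equals

$$TC=\sum_{i,g}\int(c_g+W_i)\,q_{i,g}=\sum_gQ_gu_g-\sum_iA_iR_i. \tag{4}$$

## 3. Equilibrium with Menus

This section first reduces the corridor to layers that behave like single bottlenecks. It then bounds the equilibrium costs and gives a method for constructing equilibria.

### 3.1 Queue Replacement Principle Approach

Given numbers $u=(u_g)$ and $R=(R_i)$ with $R_I=0$, define

$$H(t)=\max_g\{u_g-c_g(t)\},\qquad \mathcal T_i=\{t:H(t)>R_i\},\qquad M=\sum_i\bar\mu_i\mathbf 1_{\mathcal T_i}.$$

The function $H$ has finitely many linear pieces, each of slope $\beta$ or $-\gamma$, and tends to $-\infty$ in both directions. It therefore takes each value only finitely often. We write $|\cdot|$ for Lebesgue measure and $y^+=\max\{y,0\}$.

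**Proposition 3.1.** The pair $(u,R)$ belongs to an equilibrium if and only if:

(a) $|\mathcal T_i|=L_i$ for all $i$;

(b) there are measurable shares $\pi_g\ge0$ on $\mathcal T_I$, summing to one, such that $\int\pi_gM=Q_g$, and $u_g-c_g=H$ wherever $\pi_g>0$.

Moreover, every equilibrium satisfies $W_i=(H-R_i)^+$.

**Proof.** See Appendix B.1.

We call $x_{i,g}=\bar\mu_i\pi_g\mathbf 1_{\mathcal T_i}$ the flow in *layer* $i$. These flows satisfy (1), and $c_g+W_i=u_g-R_i$ wherever $x_{i,g}>0$. Hence (4) remains true with $x$ in place of $q$, and

$$TC=Z+D,\qquad Z=\sum_{i,g}\int c_g\,x_{i,g},\qquad D=\sum_i\bar\mu_i\int W_i. \tag{5}$$

Here $Z$ is the total schedule delay cost and $D$ is the total queueing cost.

With one start time common to all workers, condition (a) gives $u_g-R_i=\delta L_i$. The total cost in this scenario with no scheme (NS) is

$$TC^{\mathrm{NS}}=\delta\sum_i\bar\mu_iL_i^2 .$$

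### 3.2 Properties of the Equilibrium Cost

**Lemma 3.1.** If $S'$ is a relaxation of $S$, then $Z'\le Z$. Moreover, all equilibria of a given schedule have the same $W$, $R$, $u$ and $TC$.

**Proof.** See Appendix B.2.

Thus any increase in the total cost is an increase in queueing, and no comparison below depends on selecting an equilibrium. We need no general existence theorem, since our upper bounds apply to any equilibria and our examples are solved explicitly.

**Lemma 3.2.** Every equilibrium of a schedule with $K$ start times satisfies

$$\text{(i) } D\le \tfrac12TC^{\mathrm{NS}},\qquad \text{(ii) } TC\ge \tfrac1K\,TC^{\mathrm{NS}},\qquad \text{(iii) } Z\le D.$$

**Proof.** See Appendix B.3.

### 3.3 Solution for Consecutive Groups

Number the groups $1,\dots,G$. Suppose that $a_0<\dots<a_G$ and that each menu $S_g$ lies in the *block* $[a_{g-1},a_g]$.

**Lemma 3.3.** Set $u_1=c_1(a_0)$ and $u_{g+1}=u_g-c_g(a_g)+c_{g+1}(a_g)$. Then $H=u_g-c_g$ on block $g$, and $H(a_0)=0$. Suppose also that $H(a_G)=0$ and that $R$ satisfies $R_I=0$, $|\mathcal T_i|=L_i$ and $\int_{a_{g-1}}^{a_g}M=Q_g$ for all $i$ and $g$. Then $(u,R)$ belongs to an equilibrium in which $\pi_g$ is the indicator of block $g$.

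**Proof.** See Appendix B.4.

Table 1 evaluates $H=u_g-c_g$ for three menus on a block $[a,\bar a]$ with an interior start time $s$.

*Table 1. Three types of block.*

| Menu | $u_g$ | $H(\bar a)$ | Minimum of $H$ between the start times |
|---|---|---|---|
| $\{s\}$ | $H(a)+\beta(s-a)$ | $u_g-\gamma(\bar a-s)$ | not applicable |
| $\{s,\bar a\}$ | $H(a)+\beta(s-a)$ | $u_g$ | $u_g-\delta(\bar a-s)$ |
| $\{a,s\}$ | $H(a)$ | $u_g-\gamma(\bar a-s)$ | $u_g-\delta(s-a)$ |

We call $s$ *balanced* if $\beta(s-a)=\gamma(\bar a-s)$. Both sides then equal $v=\delta(\bar a-a)$, the *height* of the block. For a balanced start time, $H(\bar a)-H(a)$ equals $0$, $v$ and $-v$ in the three rows. In each case, with the *floor* $y=\min\{H(a),H(\bar a)\}$,

$$u_g=y+v,\qquad y<H(t)\le y+v\quad\text{for } a<t<\bar a. \tag{6}$$

## 4. Welfare Comparison

This section compares a schedule with its relaxations. Sections 4.1–4.3 keep demand fixed, and Section 4.4 allows TLC.

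### 4.1 Impact of Flexibility under a Common Menu

**Theorem 1.** If all groups have the same menu in $S$, then every relaxation satisfies

$$\text{(i) } \rho'_g\ge\rho_g\ \text{ for all } g,\qquad \text{(ii) } TC'\le TC.$$

**Proof.** See Appendix B.5.

With weak inequalities, Theorem 1 of Sakai et al. (2024a) therefore extends to any common initial menu, even if the new start times are offered to only some workers.

### 4.2 Impact of Flexibility under Different Menus

Without a common initial menu, both conclusions can fail, whatever the corridor.

**Theorem 2.** Fix any corridor and any $\beta,\gamma$ satisfying Assumption 2.1, and an integer $n\ge2$. There are groups, a schedule with $K=2(n+1)I-2$ start times, and a relaxation such that:

(i) each menu gains at most one start time, which is within $L_I/(2n)$ of an existing start time in that menu;

(ii) $\rho'_g\le\rho_g$ for all $g$, with strict inequality for all but a share of at most $1/n$ of the workers;

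(iii) $TC\le TC^{\mathrm{NS}}/(2n)$ and $TC'>TC^{\mathrm{NS}}/4$, so that $TC'/TC>n/2$.

**Proof.** See Appendix B.6.

For large $n$, the initial schedule removes nearly all of the commuting cost. A small amount of extra choice then restores more than a quarter of the cost without staggering. In the constructed equilibria, every group reaches the CBD during the same interval and at the same rate before and after the relaxation.

Some workers must be excepted in (ii). If $u'_g>u_g$ for all $g$, then $H'>H$ everywhere. This gives $|\mathcal T'_I|>|\mathcal T_I|$, contrary to Proposition 3.1(a).

Our main theorem gives the largest possible increase.

**Theorem 3.** (i) In any corridor satisfying Assumption 2.1, every relaxation of a schedule with $K$ start times satisfies

$$TC'\le\frac{K+1}{2}\,TC,$$

however many start times it adds.

(ii) Let $I=1$, $K\ge2$ and $\gamma\ge(K-1)\beta$. There is a schedule of $K$ equal groups with one start time each, and a relaxation adding at most one start time per group, for which

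$$\frac{TC'}{TC}=\frac{K+1}{2}\cdot\frac{\beta+\gamma}{K\beta+\gamma}.$$

Letting $\beta/\gamma\to0$ shows that the constant in (i) cannot be lowered for any $K$.

**Proof.** See Appendix B.7.

For $K=1$, which is the starting point of Sakai et al. (2024a), the factor is one. The paradox begins at $K=2$, where (ii) gives an increase whenever $\gamma>\beta$. For $\gamma=4\beta$, that increase is 25% (Appendix C). Theorems 2 and 3 together show that the worst case grows linearly in $K$ for every fixed corridor and fixed $\beta,\gamma$.

### 4.3 Impact of Buffers between Shifts

In the examples above, consecutive groups use the road with no idle time between them. We now measure the protection that idle time provides.

Let $I=1$ and $S_g=\{s_g\}$. The schedule has *buffer* $\varepsilon>0$ if the intervals

$$J_g=\{t:c(t-s_g)<(1+\varepsilon)\delta Q_g/\mu_1\}$$

are pairwise disjoint. This means that the groups' peaks would stay separate if each group grew by the factor $1+\varepsilon$.

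**Theorem 4.** Let $I=1$.

(i) Every relaxation of a schedule with buffer $\varepsilon$ satisfies $TC'/TC\le(1+\varepsilon)^2/(2\varepsilon)$.

(ii) If $0<\varepsilon<1/2$ and $\gamma/\beta$ is sufficiently large, some schedule with buffer $\varepsilon$ has a relaxation with $TC'/TC>1/(6\varepsilon)$.

**Proof.** See Appendix B.8.

A buffer thus bounds the damage independently of $K$, but a small buffer still permits a large increase.

### 4.4 Impact of Flexibility under Telecommuting

Let $I=1$, and let each worker choose an office work ratio in $[0,1]$. Remote work pays $\theta^R$, and we assume that the net office premium $b=\theta^O-\theta^R-f_1$ is positive.

As in Sakai et al. (2024a), utility is linear in the ratio, and congestion depends only on the daily commuting masses $X_g=\int q_{1,g}$. An equilibrium is therefore defined by (2), (3) and the following replacement for (1):

$$X_g\le Q_g,\qquad u_g\le b,\qquad u_g=b\ \text{ if } X_g<Q_g. \tag{7}$$

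Utility is $\rho_g=\theta^R+b-u_g$, and $TC$ is the integral in (4).

**Theorem 5.** Let $I=1$, and fix $\beta$, $\gamma$, $\mu_1$, $b$ and an integer $n\ge2$. There are a population, a schedule, and a relaxation adding one start time to each of two menus, such that:

(i) the number of commuters is unchanged and is smaller than the population;

(ii) initially, two groups have utility $\theta^R$ and the other $n^2$ groups have utility $\theta^R+(1-1/n)b$, whereas after the relaxation every worker has utility $\theta^R$;

(iii) $TC'/TC=(n+2)/3$.

**Proof.** See Appendix B.9.

In the paradox of Sakai et al. (2024a), demand rises and utility stays constant. In Theorem 5, demand stays constant and utility falls to its lowest possible level.

## 5. Conclusions

We examined whether more choice of start times remains beneficial when workers have different menus. Under Assumption 2.1 and with fixed demand, it is harmless if the initial menu is common. In general, it can multiply the total commuting cost by a factor whose supremum is $(K+1)/2$, and it can harm most workers while helping none. An evaluation of flextime should therefore consider whether the new start times keep a queue from clearing between existing shifts.

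Several questions remain open. For a fixed ratio $\gamma/\beta$, we have determined the order of the worst case but not its constant. Theorems 4 and 5 concern one bottleneck. Our menus are also designed to be unfavorable, and the size of the effect under observed work schedules is an empirical question.

## Appendix A. List of Notation

| Symbol | Meaning |
|---|---|
| $\bar\mu_i$, $L_i$, $\mathcal T_i$ | Capacity, window length and arrival window of layer $i$ |
| $Q_g$, $S_g$, $c_g$ | Mass, menu and schedule delay cost of group $g$ |
| $K$ | Number of start times in the initial schedule |
| $W_i$ | Total queueing delay from location $i$ |
| $R_i$ | Rent net of the free-flow time saved relative to location $I$ |
| $u_g$, $\rho_g$ | Equilibrium value of $c_g+W_i+R_i$, and equilibrium utility |
| $H$, $M$ | Upper envelope of $u_g-c_g$, and total arrival rate |
| $Z$, $D$, $TC$ | Total schedule delay, queueing and commuting costs |

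## Appendix B. Proof of Theorems and Lemmas

We repeatedly use the fact that a Lipschitz function $\phi$ with slopes in $[-\gamma,\beta]$ satisfies

$$\phi(s)\le\phi(t)+c(t-s)\qquad\text{for all } s,t. \tag{8}$$

### B.1 Proof of Proposition 3.1

Put $V_i=(H-R_i)^+$, $V_0=0$ and $\mathcal T_0=\emptyset$. We first take an equilibrium and prove necessity in four steps.

*Step 1: order of the rents.* By (3), $W_i\ge H-R_i$, so $W_i\ge V_i$. Where $q_{i,g}>0$, we have $W_i=u_g-c_g-R_i$, and hence $W_i=H-R_i$ and $u_g-c_g=H$. In particular, $q_i=0$ almost everywhere outside $\mathcal T_i$.

At a time with $q_{i+1}>0$, we obtain $H-R_{i+1}=W_{i+1}\ge W_i\ge H-R_i$. Thus $R_i\ge R_{i+1}$ and $V_i\le V_{i+1}$.

*Step 2: delays.* We prove $W_i=V_i$ by induction. Suppose that $W_{i-1}=V_{i-1}$, and let $J$ be a component of the bounded open set $\{W_i>V_i\}$. On $J$ we have $w_i>0$ and $q_i=0$, so (2) gives

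$$\mu_i(1-\dot V_{i-1})=Y_i=Y_{i+1}\le\mu_{i+1}(1-\dot W_i).$$

The left side is positive, which is impossible for $i=I$. For $i<I$, there are two cases.

- On $J\cap\mathcal T_{i-1}$, we have $\dot V_{i-1}=\dot V_i<1$. Since $\mu_i>\mu_{i+1}$, it follows that $\dot W_i<\dot V_i$.
- On $J\setminus\mathcal T_{i-1}$, we have $\dot V_{i-1}=0$. Hence $\dot W_i\le-\bar\mu_i/\mu_{i+1}<-\gamma\le\dot V_i$.

So $W_i-V_i$ strictly decreases on $J$ but vanishes at both endpoints. This contradiction proves $W_i=V_i$.

*Step 3: window lengths.* Take a maximal run of indices with $R_j=\dots=R_k$, and let $\mathcal T$ be their common window. On $\mathcal T$ we have $w_j>0$, and also $w_{k+1}>0$ if $k<I$. For $l\le k$, the function $W_l$ vanishes outside $\mathcal T$, so $\int_{\mathcal T}\dot W_l=0$. Integrating (2) gives

$$\sum_{l=j}^kA_l=\int_{\mathcal T}(Y_j-Y_{k+1})=|\mathcal T|\sum_{l=j}^k\bar\mu_l,\qquad A_k=\int_{\mathcal T}(Y_k-Y_{k+1})\le\bar\mu_k|\mathcal T|.$$

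Thus $|\mathcal T|$ is a mean of $L_j,\dots,L_k$ with positive weights, and it is at least $L_k$. Assumption 2.1 forces $j=k$, which proves (a).

*Step 4: shares.* On $\mathcal T_j\setminus\mathcal T_{j-1}$, we have $q_l=0$ for $l<j$, $\dot W_{j-1}=0$ and $w_j>0$. Hence $Y_1=Y_j=\mu_j=M$ there. The shares $\pi_g=\sum_iq_{i,g}/M$ satisfy (b).

For sufficiency, suppose that (a) and (b) hold. Then $R_1>\dots>R_I=0$, so the rents are nonnegative. Set $W_i=V_i$ and $q_{i,g}=\pi_gq_i$, where

$$q_i=\big[\mu_i(1-\dot W_{i-1})-\mu_{i+1}(1-\dot W_i)\big]\mathbf 1_{\mathcal T_i}.$$

Then $w_i\ge0$, $\{w_i>0\}=\mathcal T_i$ and $\dot W_i\le\beta<1$. The flow $q_i$ equals $\bar\mu_i(1-\dot H)$ on $\mathcal T_{i-1}$ and $\bar\mu_i+\mu_{i+1}\dot H$ on $\mathcal T_i\setminus\mathcal T_{i-1}$. Both are positive by Assumption 2.1. Since the derivatives integrate to zero, $\int q_i=\bar\mu_iL_i=A_i$.

On $\mathcal T_j\setminus\mathcal T_{j-1}$, telescoping gives $Y_i=\mu_i(1-\dot W_{i-1})$ for $i\ge j$. For $i<j$ it gives $Y_i=\mu_j<\mu_i$, while $\dot W_{i-1}=0$. Outside $\mathcal T_I$ there is no flow or queue. This proves (2) and $Y_1=M$. Conditions (1) and (3) now follow from (b). ∎

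### B.2 Proof of Lemma 3.1

The layer flows $x$ satisfy (1). Using (4) and (5) for the primed equilibrium, we obtain

$$Z-Z'=\sum_{i,g}\int(c_g+W'_i+R'_i-u'_g)\,x_{i,g}+\sum_i\bar\mu_i\int_{\mathbb R\setminus\mathcal T_i}W'_i. \tag{9}$$

All integrands are nonnegative, by $c_g\ge c'_g$ and (3). Hence $Z'\le Z$.

Now take two equilibria of the same schedule. Exchanging them gives $Z=Z'$, so all integrands in (9) vanish. Almost everywhere, $W'_i-W_i$ is then zero outside $\mathcal T_i$ and equal to one of the numbers $(u'_g-R'_i)-(u_g-R_i)$ inside it.

A continuous function whose values lie almost everywhere in a finite set is constant. Since $W'_i-W_i$ has bounded support, it is zero. Finally, $R_i=\max W_I-\max W_i$ and $u_g=\min_{i,t}\{c_g(t)+W_i(t)+R_i\}$, and (4) determines $TC$. ∎

### B.3 Proof of Lemma 3.2

Fix a layer $i$, and abbreviate $W=W_i$, $L=L_i$ and $\bar\mu=\bar\mu_i$. It suffices to prove each inequality for this layer and then sum over $i$.

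(i) Let $y>0$ be such that $\{W>y\}$ is nonempty. At its infimum and supremum, $W=y$. By the slope bounds, $W$ remains positive for a further time $y/\beta$ on the left and $y/\gamma$ on the right. Hence $|\{W>y\}|\le L-y/\delta$, and

$$\bar\mu\int W\le\bar\mu\int_0^{\delta L}(L-y/\delta)\,dy=\tfrac12\delta\bar\mu L^2.$$

(ii) Assign the flow $x_{i,g}(t)$ to the earliest start time that attains $c_g(t)$. Let $\xi_s(t)$ be the total flow assigned to $s$, so that $\sum_s\xi_s=\bar\mu\mathbf 1_{\mathcal T_i}$. If group $g$ contributes to $\xi_s(t)$, then (3) at time $s$ gives $c(t-s)+W(t)=u_g-R_i\le W(s)$. Together with (8), this shows that

$$c(t-s)+W(t)=W(s)\qquad\text{wherever }\xi_s(t)>0. \tag{10}$$

Put $N_s=\int\xi_s$. By (10), $\xi_s$ is supported on an interval of length $W(s)/\delta$, so $W(s)\ge\delta N_s/\bar\mu$. Since $\sum_sN_s=\bar\mu L$, the Cauchy–Schwarz inequality bounds the cost of the layer by

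$$\sum_sN_sW(s)\ge\frac{\delta}{\bar\mu}\sum_sN_s^2\ge\frac{\delta\bar\mu L^2}{K}.$$

(iii) At time $z$, the masses of workers who are waiting for work to start and who are overdue are, respectively,

$$E^-(z)=\sum_{s>z}\int_{-\infty}^z\xi_s,\qquad E^+(z)=\sum_{s<z}\int_z^\infty\xi_s.$$

By Fubini's theorem, the schedule delay cost of the layer is $\int(\beta E^-+\gamma E^+)\,dz$.

Suppose that $\xi_s(t)>0$ and $t<z<s$. By (10), $W$ has its largest possible slope $\beta$ throughout $[t,s]$. Thus $W(z)\ge\beta(z-t)$, so $t$ lies in $[z-W(z)/\beta,z]$. It follows that $\beta E^-(z)\le\bar\mu W(z)$, and that $E^-(z)>0$ forces slope $\beta$ near $z$.

In the same way, $\gamma E^+(z)\le\bar\mu W(z)$, and $E^+(z)>0$ forces slope $-\gamma$ near $z$. The two masses cannot both be positive. Therefore $\beta E^-+\gamma E^+\le\bar\mu W$, and integration proves (iii). ∎

### B.4 Proof of Lemma 3.3

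Define $\phi=u_g-c_g$ on block $g$. Extend the first formula to the left of $a_0$ and the last to the right of $a_G$. The recursion makes $\phi$ continuous, and its slopes are $\beta$ and $-\gamma$.

Each $s\in S_g$ lies in block $g$, so $\phi(s)=u_g$. By (8), $\phi\ge u_g-c_g$ everywhere, for every $g$. Hence $\phi=H$, and $H(a_0)=0$.

If $H(a_G)=0$, then $H<0$ outside $[a_0,a_G]$. The indicators of the blocks then satisfy Proposition 3.1(b). ∎

### B.5 Proof of Theorem 1

Under $S$, all groups have the same cost function $c_0$ and therefore the same value $u_g=u_0$. Let $\bar u=\max_gu'_g$. Every enlarged menu contains the common one, so $H'\ge\bar u-c_0$. Proposition 3.1(a) gives

$$|\{c_0<\bar u-R'_i\}|\le L_i=|\{c_0<u_0-R_i\}|.$$

The map $y\mapsto|\{c_0<y\}|$ is strictly increasing for $y\ge0$, and $u_0-R_i>0$. Hence $\bar u-R'_i\le u_0-R_i$ for every $i$.

Taking $i=I$ proves (i). By (4), $TC'\le\sum_iA_i(\bar u-R'_i)\le TC$, which proves (ii). ∎

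### B.6 Proof of Theorem 2

Put $L_0=0$, $\ell_j=(L_j-L_{j-1})/(2n)$ and $v_j=\delta\ell_j$. Call the set $\{t:L_{j-1}/2\le|t|\le L_j/2\}$ *ring* $j$. Cut each of its two halves into $n$ blocks of length $\ell_j$, and place a group of mass $\mu_j\ell_j$ on each block. The total mass is

$$\sum_j\mu_j(L_j-L_{j-1})=\sum_j\bar\mu_jL_j=\sum_jA_j.$$

The *inner endpoint* of a block is its endpoint nearer to time 0. Define the schedules as follows.

- In $S$, every group has the balanced start time of its block. In each ring $j\ge2$, the two blocks nearest to time 0 also have their inner endpoints.
- In $S'$, every group has both its balanced start time and its inner endpoint.

Thus $S$ has $2nI+2(I-1)$ start times, and (i) holds.

Define $u$ and $u'$ by Lemma 3.3. By Table 1, a block with one start time leaves $H$ at the same level. A block with two start times raises $H$ by its height if it lies before time 0, and lowers $H$ by its height if it lies after. By symmetry, both $H$ and $H'$ return to zero at $L_I/2$. Set

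$$R_i=\sum_{j>i}v_j=\frac{\delta(L_I-L_i)}{2n},\qquad R'_i=nR_i,\qquad i=0,\dots,I.$$

Under $S$, every block of ring $j$ has floor $R_j$. Under $S'$, the $k$th block from the outside, in either half of ring $j$, has floor $nR_j+(k-1)v_j$.

By (6), $R_j<H\le R_{j-1}$ and $R'_j<H'\le R'_{j-1}$ on ring $j$, except at finitely many points. Up to finitely many points, it follows that

$$\mathcal T_i=\mathcal T'_i=(-L_i/2,L_i/2),$$

and $M=M'=\mu_j$ on ring $j$. Lemma 3.3 shows that both constructions are equilibria.

For the $k$th block of ring $j$, (6) gives

$$u_g=R_j+v_j,\qquad u'_g=nR_j+kv_j.$$

Hence $u'_g\ge u_g$, with equality only when $j=I$ and $k=1$. These two groups have total mass $2\mu_I\ell_I\le A_I/n$, which proves (ii).

In layer $i$, the cost on ring $j\le i$ is initially $u_g-R_i=v_j+\dots+v_i\le\delta L_i/(2n)$. Hence $TC\le TC^{\mathrm{NS}}/(2n)$.

After the relaxation, $u'_g=\delta(L_I/2-|a|)$, where $a$ is the inner endpoint of block $g$. At an interior time $t$ of that block, the cost in layer $i$ is $u'_g-R'_i>\delta(L_i/2-|t|)$. Integrating at rate $\bar\mu_i$ over $\mathcal T'_i$ and summing over $i$ gives $TC'>TC^{\mathrm{NS}}/4$. ∎

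### B.7 Proof of Theorem 3

(i) Lemma 3.1 and Lemma 3.2(iii) give $Z'\le Z\le TC/2$. Apply Lemma 3.2(i) to $S'$ and Lemma 3.2(ii) to $S$ to obtain

$$D'\le\tfrac12TC^{\mathrm{NS}}\le\tfrac K2\,TC.$$

Adding the two bounds proves (i).

(ii) We include a parameter $\varepsilon\ge0$ with $(K-1)\varepsilon<1/2$, for use in Theorem 4. Put $\ell=L_1/K$, and take $K$ groups of mass $\mu_1\ell$ with start times $s_g=(g-1)(1+\varepsilon)\ell$.

The intervals $\{t:c(t-s_g)<\delta\ell\}$ are disjoint and have length $\ell$. By Proposition 3.1, the initial equilibrium has $u_g=\delta\ell$.

Define

$$e=\ell\,\frac{\gamma+\beta\varepsilon K(K-1)/2}{\gamma+K\beta},\qquad e_g=e-(K-g)\varepsilon\ell.$$

Then $e_1\le\dots\le e_K=e<\ell$. Put $a_{g-1}=s_g-e_g$ for $1\le g\le K$ and $a_K=a_{K-1}+\ell$, so that every block has length $\ell$. The relaxation is $S'_g=\{s_g,a_g\}$ for $g<K$, with $S'_K=\{s_K\}$. Suppose that

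$$\beta e_1\ge\delta(\ell-e_1). \tag{11}$$

Then $e_1>0$, and each $s_g$ is interior to its block. Table 1 gives

$$u'_g=\beta(e_1+\dots+e_g),\qquad H'(a_K)=u'_K-\gamma(\ell-e)=0,$$

where the last equality follows from the choice of $e$.

Between $s_g$ and $a_g$, for $g<K$, the minimum of $H'$ is $u'_g-\delta(\ell-e_g)$, which is nonnegative by (11). Hence $H'\ge0$ on $[a_0,a_K]$, and $|\mathcal T'_1|=K\ell$. Lemma 3.3 shows that this is an equilibrium, with

$$\frac{TC'}{TC}=\frac{\beta}{K\delta\ell}\sum_{g=1}^K(K-g+1)e_g. \tag{12}$$

For $\varepsilon=0$, every $e_g$ equals $\ell\gamma/(\gamma+K\beta)$. Condition (11) becomes $\gamma\ge(K-1)\beta$, and (12) is the stated ratio. ∎

### B.8 Proof of Theorem 4

(i) We compare the equilibrium with an inflated demand, an idea taken from the bicriteria bound of Roughgarden and Tardos (2002). The initial peaks are disjoint, so Proposition 3.1 gives $u_g=\delta Q_g/\mu_1$.

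The interval $J_g$ has length $(1+\varepsilon)Q_g/\mu_1$, and the mean of $c(t-s_g)$ over it is $(1+\varepsilon)u_g/2$. By (3), $u'_g\le c(t-s_g)+W'_1(t)$ for all $t$. Integrate this inequality over $J_g$ at rate $\mu_1$ and sum over $g$. Since the intervals are disjoint,

$$(1+\varepsilon)TC'\le\tfrac12(1+\varepsilon)^2TC+D'.$$

The claim follows from $D'\le TC'$.

(ii) Use the construction in Appendix B.7 with $K=\lceil1/(2\varepsilon)\rceil$. It has buffer $\varepsilon$, and $(K-1)\varepsilon<1/2$.

As $\beta/\gamma\to0$, we have $\delta/\beta\to1$ and $e_g/\ell\to1-(K-g)\varepsilon>1/2$. Thus (11) eventually holds, and (12) tends to

$$\frac1K\sum_{k=0}^{K-1}(k+1)(1-k\varepsilon)=\frac{K+1}{2}\Big(1-\frac23(K-1)\varepsilon\Big)>\frac{K+1}{3}>\frac1{6\varepsilon}.\qquad ∎$$

### B.9 Proof of Theorem 5

We first check that the quantities in the theorem are unique under TLC. Conditions (2) and (3) give $W_1\ge H$, with equality where there is flow, and the flow equals $\mu_1$ where $W_1>0$. Hence $W_1=H^+$ and $q_1=\mu_1\mathbf 1_{\mathcal T_1}$.

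Put $\tilde Z=\sum_g\int c_gq_{1,g}+b\sum_g(Q_g-X_g)$. By (3) and (7), $\sum_gQ_gu_g=\tilde Z+\mu_1\int W_1$. For two equilibria of the same schedule, the analogue of (9) is

$$\tilde Z-\tilde Z'=\sum_g\int(c_g+W'_1-u'_g)q_{1,g}+\sum_g(b-u'_g)(Q_g-X_g)+\mu_1\int_{\mathbb R\setminus\mathcal T_1}W'_1.$$

All terms are nonnegative, so the argument of Appendix B.2 gives $W'_1=W_1$. This determines

$$u_g=\min\{b,\min_t(c_g+W_1)\},\qquad \sum_gX_g=\mu_1|\{W_1>0\}|,$$

and hence $TC=\sum_gQ_gu_g-b\sum_g(Q_g-X_g)$.

Now put $v=b/n$ and take $G=n^2+2$ consecutive blocks. The first and last have length $b/\delta$, and the others have length $v/\delta$. In $S$, each group has only the balanced start time of its block. Let $X_g$ be $\mu_1$ times the length of block $g$. Set $Q_g=X_g$ for the inner groups, and choose any $Q_g>X_g$ for the two outer groups.

Apply Lemma 3.3 to the commuting masses $X_g$. It gives flows satisfying (2) and (3), with $u_1=u_G=b$ and $u_g=v$ for the inner groups. Condition (7) also holds.

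To obtain $S'$, add $a_1-v/\gamma$ to the first menu and $a_{G-1}+v/\beta$ to the last. Both times lie in their groups' blocks. Lemma 3.3 gives $u'_1=b$ and $H'(a_1)=b-v$. Each inner block then has floor $b-v$, so $u'_g=b$. For the last group, $u'_G=(b-v)+v=b$ and $H'(a_G)=0$.

The two start times of an outer group are less than $b/\delta$ apart, so $H'$ stays positive between them. Thus $H'>0$ on $(a_0,a_G)$, and the same commuting masses form an equilibrium. This proves (i) and (ii). Finally,

$$TC=\frac{\mu_1}{\delta}(2b^2+n^2v^2)=\frac{3\mu_1b^2}{\delta},\qquad TC'=\frac{\mu_1}{\delta}(2b^2+n^2vb)=\frac{(n+2)\mu_1b^2}{\delta}.\qquad ∎$$

## Appendix C. Example of the Paradox

Take one bottleneck with $\beta=0.5$ and $\gamma=2$, so that $\delta=0.4$. Each group needs 60 minutes to pass the bottleneck. Table 2 reports the equilibria given by Lemma 3.3.

*Table 2. Commuting cost per worker, in minutes.*

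| Menus | Cost by group | Mean cost |
|---|---|---|
| {8:00}, {9:00} | 24, 24 | 24 |
| {8:00, 8:20}, {9:00} | 20, 40 | 30 |
| {7:00}, {8:00}, {9:00} | 24, 24, 24 | 24 |
| {7:00, 7:12}, {8:00}, {8:12, 9:00} | 24, 48, 24 | 32 |

The first two rows are the case $K=2$ of Theorem 3(ii). Initially, the groups arrive during 7:12–8:12 and 8:12–9:12, and the queue clears between them. Once the first group may also start at 8:20, the intervals become 7:20–8:20 and 8:20–9:20. The second group inherits a queueing delay of 20 minutes, and the total cost rises by one quarter.

The last two rows show the mechanism of Theorem 2 with three groups. The arrival intervals do not change. The two groups that receive a new start time gain nothing, and the cost of the middle group doubles.
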